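# Heavy tails make the graph easy to learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-based semi-supervised learning weights the edges between examples by a kernel, whose bandwidth can be learned from sample instances. For min-cut labeling of $n$ points, Balcan and Sharma showed that this learning problem has pseudo-dimension $\Theta(\log n)$ for threshold graphs and $\Theta(n)$ for Gaussian weights. We ask which property of a kernel causes this exponential gap.

For smooth kernels obeying a standard zero-counting condition, we show that there are exactly two cases, distinguished by the tail. Polynomial decay, as in the Cauchy and Student-$t$ kernels, gives pseudo-dimension $\Theta(\log^2 n)$. Any faster decay, including compact support, gives $\Theta(n)$. The sample complexity has the same two rates. The $O(\log^2 n)$ bound holds for complete graphs on arbitrary metric spaces, with no distributional assumption, and it is tight already on the real line. For the Cauchy kernel we also obtain a tight bound of $\Theta(p\log^2 n)$ for combining $p$ metrics, and an exact quasi-polynomial time algorithm for tuning the bandwidth. The upper bounds come from a new structural theorem on parametric minimum cuts.

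## 1 Introduction

When labels are expensive, a common way to use unlabeled data is to join similar examples by heavy edges and choose a labeling that cuts little weight [5]. The result depends strongly on how distances are turned into weights. Balcan and Sharma [1] proposed learning this choice from problem instances drawn from one domain. They proved that the pseudo-dimension, which controls the number of instances needed, is $\Theta(\log n)$ for the radius of a threshold graph and $\Theta(n)$ for the bandwidth of a Gaussian kernel. In the Gaussian case the loss on one instance can have exponentially many constant pieces. They therefore turned to randomly perturbed distances and partial feedback to handle weighted graphs.

These two examples suggest that the gap is the price of using weights. But the Gaussian is only one kernel, and a practitioner is free to choose another.

**Problem formulation**: Fix a decreasing function $g$. Give each pair of examples the weight $g(d(u,v)/\sigma)$, where $d$ is a metric, and predict labels by a minimum cut. How does the cost of learning $\sigma$ depend on the shape of $g$? In particular, can a smooth kernel on the complete graph avoid the exponential blow-up?

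We show that it can, and we determine exactly when it does.

### 1.1 Our results

**A dichotomy for kernels**: For smooth, tame kernels (Definition 1), learning an $\epsilon$-optimal bandwidth takes $\Theta(\log^2 n/\epsilon^2)$ instances if the kernel decays polynomially, and $\Theta(n/\epsilon^2)$ instances otherwise (Theorem 11). No other rate occurs. Table 1 lists examples. These results concern the cost of tuning a kernel, and they do not say which kernel is most accurate on a given domain.

| Kernel | $g(t)$ | Pseudo-dimension | Source |
|---|---|---|---|
| Threshold | $\mathbb I[t\le 1]$ | $\Theta(\log n)$ | [1] |
| Triangular, Epanechnikov (not smooth) | $(1-t)_+$, $(1-t^2)_+$ | $O(\log n)$ | Remark 2 |
| Cauchy, Student-$t$, inverse multiquadric | $(1+t^2)^{-\nu}$ | $\Theta(\log^2 n)$ | Theorem 11 |
| Gaussian, Laplace | $e^{-t^2}$, $e^{-t}$ | $\Theta(n)$ | [1], Theorem 11 |
| Biweight, tricube | $(1-t^2)_+^2$, $(1-t^3)_+^3$ | $\Theta(n)$ | Theorem 11 |

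*Table 1: Learning the bandwidth for min-cut labeling.*

**Parametric minimum cuts**: Suppose that two nodes joined by a path of heavy edges are always joined by a moderately heavy edge. We show that the minimum cuts are then determined by $O(\log n)$ rounds of polynomially many linear tests on the weights (Theorem 5). No monotone dependence on a parameter is required.

**Multiple metrics and exact algorithms**: For the Cauchy kernel and its integer powers, learning a combination of $p$ metrics has pseudo-dimension $\Theta(p\log^2 n)$ (Theorem 12). The loss at all bandwidths can be computed exactly in quasi-polynomial time (Theorem 13).

**Key challenges**: If all weights are comparable, nearly minimum cuts are nested, so there are few of them. A general metric has many scales, however, and distant clusters can change labels in opposite directions. Recursing over the scales loses a polynomial factor at each one, which gives an exponential bound. We show that the largest subcluster of a cluster never has to be measured accurately, because it is enough to know that its possible labelings are nested. A polynomial factor is then lost only when the cluster size doubles. The matching lower bound has to defeat this nesting, and does so by pairing each part of the instance with an oppositely labeled copy.

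### 1.2 Related work

*Learning the graph*: The data-driven framework is due to Gupta and Roughgarden [11], and the closest work to ours is [1]. Sharma and Jones [18] reduce the cost of Gaussian weights by restricting them to nearest-neighbor graphs. Balcan, Nguyen and Sharma [2] use Pfaffian functions to obtain bounds polynomial in $n$ for Gaussian graph families. Du, Huang and Sharma [8] prove $\Theta(\log n)$ bounds for tuning label propagation on a given graph. Sharma [17, Appendix E.4] bounds the expected number of changes of the Gaussian min-cut when the distances are independent random variables. We know of no earlier sublinear worst-case bound for min-cut labeling with a smooth kernel on the complete graph.

*Parametric optimization*: Carstensen [6] showed that a parametric minimum $s$-$t$ cut can change exponentially often. The classical tractable cases rely on monotone capacities, which make the cuts nested [9, 20]. See [15] for a survey. Our uncrossing step is the usual one from that literature. The rate $n^{\Theta(\log n)}$ is known for parametric shortest paths [7, 12], and we find it here for cuts.

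*Techniques*: The link between few parallel rounds and few breakpoints is due to Mulmuley [14]. Counting sign patterns round by round, and extracting bits from a parameter, are familiar from neural networks [3]. Treating the largest subcluster separately is the idea behind heavy-path decomposition [19]. Our lower bound for light tails borrows the complementary node pairs of [1].

## 2 Notation and definitions

*Problem statement*: An instance is a metric space with at most $n$ points, where $n\ge2$. It is divided into sets $L_0,L_1$ of nodes labeled $0,1$ and a nonempty set $U$ of unlabeled nodes with hidden target labels. The graph $G(\sigma)$ has weights $w(u,v)=g(d(u,v)/\sigma)$.

Write $w(X,Y)$ for the total weight between disjoint sets $X$ and $Y$. For $X\subseteq D\subseteq U$, define the linear form in $w$
$$E^D_w(X)=w(X,D\setminus X)+w(X,L_0)-w(X,L_1).$$
A *minimum cut* is a set $S\subseteq U$ minimizing $E^U_w(S)$. Up to a constant, this is the weight cut when exactly the nodes of $S$ receive label 1. The algorithm uses the smallest minimum cut, and its loss $l_\sigma$ is the fraction of $U$ it mislabels. We study $\mathcal H_g=\{l_\sigma\mid\sigma>0\}$. Implied constants may depend on $g$.

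**Definition 1** (Graph kernels). A *kernel* is a continuous nonincreasing function $g:[0,\infty)\to[0,1]$ with $g(0)=1$ and $\lim_{t\to\infty}g(t)=0$. Let $R=\sup\{t\mid g(t)>0\}\le\infty$.

a) $g$ is *smooth* if it is $C^1$ on $(0,\infty)$ and $C^2$ on $(0,R)$, and $|g'(t)|=O(t^{-1-c})$ as $t\to\infty$ for some $c>0$.

b) $g$ is *tame* if there is a polynomial $Z$ with the following property. For all $c_i\in\mathbb R$ and $d_i\ge0$, the half-line $\sigma>0$ splits into at most $Z(N)$ intervals on which $\sum_{i=1}^Nc_i\,g(d_i/\sigma)$ has constant sign. Signs lie in $\{-,0,+\}$, and a single point counts as an interval.

c) $g$ is *heavy-tailed* if $g(t)\ge t^{-C}$ for some $C$ and all large $t$. Otherwise it is *light-tailed*.

Tameness only limits how often two given cuts can exchange order. The kernels in the last three rows of Table 1 are smooth and tame. Appendix A verifies this and proves the next lemma.

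**Lemma 2.** Let $g$ be smooth and tame.

(i) If $g$ is heavy-tailed, there is $a>0$ such that $g(ct)/g(t)\to c^{-a}$ as $t\to\infty$, for every $c>0$. Moreover $\inf_t g(2t)/g(t)>0$.

(ii) If $g$ is light-tailed, then $g(ct)/g(t)\to0$ as $t\uparrow R$, for every $c>1$.

**Definition 3** (Shattering). A list of $m$ instances is *pseudo-shattered* if there are thresholds such that the $m$ losses lie above or below them in all $2^m$ patterns as the parameter varies. The *pseudo-dimension* is the largest such $m$. The list is *strongly shattered* if for each $b\in\{0,1\}^m$ there is a parameter at which every instance $t$ has a unique minimum cut, and this cut gives label $b_t$ to at least $7/8$ of its unlabeled nodes.

Strong shattering implies pseudo-shattering: take all targets to be 0 and all thresholds to be $1/2$.

## 3 A general tool for parametric minimum cuts

In this section $L_0,L_1,U$ are fixed, and $w$ is any nonnegative weight vector. A *pair* consists of two distinct nodes of $U$. A *$\theta$-cluster* is a connected component of the graph on $U$ formed by the pairs of weight at least $\theta$.

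**Definition 4.** For an integer $K\ge1$, the vector $w$ is *$K$-transitive* if all pairs have positive weight and, for every $\theta$, each pair inside a $\theta$-cluster has weight at least $\theta/K$.

The edges to labeled nodes are unrestricted.

**Theorem 5.** All minimum cuts of an unknown $K$-transitive vector $w$ can be determined in $\lceil\log_2n\rceil+2$ rounds. Each round asks for the signs of $O(K^2n^{11})$ linear forms in $w$, with integer coefficients of magnitude $O(K^2n^6)$. Given any one $K$-transitive vector consistent with the answers so far, the next round can be computed in time $\mathrm{poly}(n,K)$, using only additions, subtractions and comparisons of its weights.

We now describe the procedure. The current *cell* is the set of $K$-transitive vectors consistent with the answers so far. Put $\Lambda=2K^2n^2$.

- To *measure* a linear form $Q$ is to ask for the sign of $2n^2Q(w)-j\,w(e)$, for every pair $e$ and every integer $|j|\le2n^4\Lambda$.
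- The *region* $C(e)$ of a pair $e$ is the $(w(e)/n^2)$-cluster containing it. The *blocks* of $e$ are the $\Lambda w(e)$-clusters.
- An arc $u\to v$ is *valid* if $u\in S$ implies $v\in S$, for every minimum cut $S$ of every vector in the cell.
- A set $D\subseteq U$ is *ordered* if every pair in it has been given an arc. A subset $X\subseteq D$ is *closed in $D$* if no arc goes from $X$ to $D\setminus X$.

Two closed subsets of an ordered set are nested, since an arc between their two differences would leave one of them. An ordered set therefore has at most $n+1$ closed subsets.

> **Algorithm 1:** OrderNodes
>
> 1. Measure $w(f)$ for every pair $f$. This determines the order of the pair weights, and all regions and blocks.
> 2. For $k=1,\dots,\lceil\log_2n\rceil$:
>    - (a) Measure $E^D(X)-E^D(Y)$ for every ordered block $D$ and all $X,Y$ closed in $D$.
>    - (b) Take the pairs $e$ with $2^{k-1}<|C(e)|\le2^k$ from heaviest to lightest, and give each a valid arc (Lemma 14).
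> 3. Ask for the sign of $E^U(X)-E^U(Y)$ for all $X,Y$ closed in $U$.

*Proof sketch.* The main point is that step 2(b) needs no further questions. Let $H$ be the largest $2Kw(e)$-cluster in $C(e)$. Its pairs are heavier than $e$, so it is already ordered. The blocks of $C(e)$ outside $H$ lie in clusters of at most half the size, so they have just been measured. Hence, once the labels on $H$ are fixed, we know the relative cost of each admissible labeling of $C(e)$ to within a fraction of $w(e)$.

Now use the identity
$$E_w^D(T)+E_w^D(T')-E_w^D(T\cap T')-E_w^D(T\cup T')=2\,w(T\setminus T',\,T'\setminus T).\tag{1}$$
Since the possible labelings of $H$ are nested, it shows that two nearly optimal labelings cannot separate $e$ in opposite directions. This gives the arc. Appendix B contains the full proof. ∎

## 4 Learning the bandwidth

We first apply Theorem 5 to heavy-tailed kernels. We then prove matching lower bounds, and finish with several metrics and exact algorithms.

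### 4.1 Heavy tails leave few pieces

**Lemma 6.** Suppose $\gamma=\inf_t g(2t)/g(t)>0$. For every metric and every $\sigma$, the weights of $G(\sigma)$ are $K$-transitive with $K=\lceil\gamma^{-\lceil\log_2n\rceil}\rceil=n^{O(1)}$.

*Proof.* Two nodes $u,v$ of a $\theta$-cluster are joined by a path of fewer than $n$ steps, each of weight at least $\theta$. If the longest step has length $r$, the triangle inequality gives $d(u,v)\le nr$. Hence $w(u,v)\ge g(nr/\sigma)\ge g(r/\sigma)/K\ge\theta/K$. ∎

**Theorem 7.** Let $g$ be smooth, tame and heavy-tailed. On every instance, the half-line $\sigma>0$ splits into $n^{O(\log n)}$ intervals on each of which the set of minimum cuts is constant.

*Proof.* Apply Theorem 5 with $K$ from Lemmas 2 and 6. Along $G(\sigma)$, each question asks for the sign of a combination of at most $n^2$ functions $g(d_i/\sigma)$. By tameness, a round splits each interval of constant earlier answers into $O(K^2n^{11}Z(n^2))=n^{O(1)}$ intervals. There are $O(\log n)$ rounds. ∎

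### 4.2 Pseudo-dimension bounds

**Theorem 8.** Let $g$ be smooth and tame. The pseudo-dimension of $\mathcal H_g$ is $O(n)$. If $g$ is heavy-tailed, it is $O(\log^2n)$.

*Proof.* If the loss on every instance has at most $P$ constant pieces, then pseudo-shattering $m$ instances requires $2^m\le mP$. The signs of the $4^n$ or fewer differences $E^U(S)-E^U(T)$ determine the minimum cuts, so $P\le4^nZ(n^2)$. For heavy tails, Theorem 7 gives $P=n^{O(\log n)}$. ∎

Both bounds are tight. The full proofs of the next two theorems are in Appendix C.

**Theorem 9.** If $g$ is smooth, tame and heavy-tailed, then there are $\Omega(\log^2n)$ strongly shattered instances on the real line.

*Proof sketch.* We encode $k$ digits in base $B=2^k$ in the bandwidth. For each digit we build a configuration whose excess of 1-labels over 0-labels reveals that digit.

To reveal the next digit, we take a copy and a label-swapped copy of each earlier configuration. Seen from far away, the two copies cancel except for a term proportional to their separation. With the right separations, these terms subtract the earlier digits from the parameter, and $B-1$ new nodes compare the remainder with thresholds. Each digit only triples the size, so $k^2$ bits can be read with $2^{O(k)}$ points. ∎

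One of these instances has $n^{\Omega(\log n)}$ pieces, so Theorem 7 is tight as well.

**Theorem 10.** If $g$ is smooth, tame and light-tailed, then there are $\Omega(n)$ strongly shattered instances in Euclidean space.

*Proof sketch.* Far out in a light tail, nearly equal distances give weights in any desired ratios. A nearly regular simplex therefore realizes any positive weight matrix up to scale. We choose a matrix whose minimum cut computes the binary expansion of the parameter. ∎

**Remark 1** (The triangle inequality is essential). The proof of Theorem 10 uses the light tail only to keep the distances nearly equal. If $d$ may be any symmetric dissimilarity, the same proof gives $\Omega(n)$ for every smooth kernel, including the Cauchy kernel.

**Remark 2** (Smoothness is essential). Let $g(t)=(1-t^b)_+$ with $b>0$. While $\sigma$ lies between consecutive pairwise distances, $\sigma^b$ times the weight of any cut is an affine function of $\sigma^b$ with integer slope in $[0,n^2]$. The lower envelope of these functions has $O(n^2)$ pieces. So the loss has $O(n^4)$ pieces in all, and the pseudo-dimension is $O(\log n)$.

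### 4.3 Sample complexity

A large pseudo-dimension does not by itself force a large sample, because the losses might vary very little. Strong shattering rules this out.

**Theorem 11** (Dichotomy). Let $g$ be smooth and tame. Put $q(n)=\log^2n$ if $g$ is heavy-tailed, and $q(n)=n$ otherwise. The pseudo-dimension of $\mathcal H_g$ is $\Theta(q(n))$. For large $n$ and $\epsilon\le1/32$, the worst-case number of independent instances needed to find, with probability $9/10$, a bandwidth with expected loss within $\epsilon$ of optimal is $\Theta(q(n)/\epsilon^2)$.

*Proof.* Theorems 8–10 give the pseudo-dimension. For a $[0,1]$-valued class of pseudo-dimension $q$, empirical risk minimization succeeds with $O(q/\epsilon^2)$ samples at constant confidence [13].

For the lower bound, take $m=\Omega(q(n))$ strongly shattered instances and a uniformly random $b\in\{0,1\}^m$. The distribution $\mathcal D_b$ picks an instance $t$ uniformly. It sets all targets to $b_t$ with probability $\frac12+8\epsilon$, and to $1-b_t$ otherwise.

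A bandwidth then has expected loss $\frac12-8\epsilon+16\epsilon f$, where $f$ is the average over $t$ of the fraction of unlabeled nodes not given label $b_t$. Some bandwidth has $f\le1/8$, so an $\epsilon$-optimal one has $f\le3/16$. Its majority label equals $b_t$ for at least $5/8$ of the instances. A successful learner therefore guesses a random coordinate of $b$ with probability at least $9/16$.

Changing one coordinate of $b$ changes the law of $N$ samples by $O(N\epsilon^2/m)$ in Kullback–Leibler divergence. By Pinsker's inequality, the guess is right with probability at most $\frac12+O(\sqrt{N\epsilon^2/m})$. Hence $N=\Omega(m/\epsilon^2)$. ∎

### 4.4 Learning with several metrics

Now let each instance carry metrics $d_1,\dots,d_p$. Following [1], we combine them as $d_\rho=\sum_i\rho_id_i$ with $\rho\in(0,\infty)^p$.

**Theorem 12.** Fix an integer $\nu\ge1$. The losses for the weights $(1+d_\rho(u,v)^2)^{-\nu}$, indexed by $\rho$, have pseudo-dimension $\Theta(p\log^2n)$.

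*Proof.* Each $d_\rho$ is a metric, so Lemma 6 applies. Suppose $m\ge p$ instances are pseudo-shattered, and run the procedure of Theorem 5 on all of them together. After clearing positive denominators, a round asks for the signs of $mn^{O(1)}$ polynomials in $\rho$ of degree $O(n^2)$.

By Warren's bound [10, Corollary 2.1], $q\ge p$ polynomials of degree at most $\delta$ in $p$ variables have at most $(8e\delta q/p)^p$ sign vectors. Therefore
$$2^m\le\left(n^{O(1)}m/p\right)^{p(\lceil\log_2n\rceil+2)},$$
which gives $m/p=O(\log^2n)$.

For the lower bound, take each $i\le p$ and each instance from Theorem 9, with metric $d$. Set $d_i=d$ and $d_j=\zeta d$ for $j\ne i$. Let each coordinate of $\rho$ range over the reciprocals of the finitely many shattering bandwidths. The minimum cuts at these bandwidths are unique, so for small $\zeta>0$ the labels in the $i$th group depend only on $\rho_i$. All $p$ groups are thus shattered together. ∎

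### 4.5 Exact algorithms

The online algorithms of [1] need either the whole loss function, or the piece containing the chosen parameter in a fixed partition. We can supply both exactly.

**Theorem 13.** Let $g(t)=(1+t^2)^{-\nu}$ for a fixed integer $\nu\ge1$, and let the squared distances be $b$-bit rationals. A partition as in Theorem 7, with the labeling on each piece, can be computed in time $n^{O(\log n)}\mathrm{poly}(b)$. The piece containing a given $b$-bit rational $\sigma$ can be computed in time $\mathrm{poly}(n,b)$. An empirically optimal bandwidth for $m$ instances can be found in time $n^{O(\log n)}\mathrm{poly}(m,b)$.

*Proof.* We carry out the subdivision in the proof of Theorem 7, using the variable $x=\sigma^2$. In every round, a question asks for the sign of an integer polynomial in $x$ of degree $O(n^2)$ and bit size $\mathrm{poly}(n,b)$. We split each interval at the roots of its nonzero questions.

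Every resulting piece is either a root of such a polynomial, or an open interval containing a rational of polynomial bit size. We choose such a point deterministically, and use its weight vector to compute the next questions. That computation only compares integer combinations of weights whose coefficients have polynomial bit size. Root isolation, root comparison and sign evaluation at a root all take polynomial time [4].

So each node of the subdivision tree costs polynomial time. The tree has polynomial degree and logarithmic depth. Exploring all of it proves the first claim, and following one branch proves the second. Merging $m$ partitions proves the third. ∎

By Theorem 9, listing the pieces requires time $n^{\Omega(\log n)}$. We do not know whether the best bandwidth can be found in polynomial time without listing them.

# Appendix

## A Kernels

*Examples.* Smoothness of the kernels in the last three rows of Table 1 is immediate, so we check tameness.

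A nonzero sum of $N$ real exponentials has at most $N-1$ real zeros, by Rolle's theorem. Hence $e^{-t^b}$ is tame for every $b>0$. Piecewise polynomial kernels are tame by counting roots on each piece. For $\nu>0$,
$$\sum_ic_i\left(1+d_i^2/\sigma^2\right)^{-\nu}=\frac{\sigma^{2\nu}}{\Gamma(\nu)}\int_0^\infty e^{-\sigma^2x}\,x^{\nu-1}\sum_ic_ie^{-d_i^2x}\,dx.$$
The Laplace transform of a nonzero continuous function has at most as many real zeros as the function has sign changes [16, Part V, Problem 80]. So this sum vanishes identically or has at most $N-1$ zeros.

*Proof of Lemma 2.* If $R<\infty$, then $g$ is light-tailed and (ii) is immediate. Let $R=\infty$ and $c\ge1$. For each $\kappa$, tameness implies that $g(ct)-\kappa g(t)$ eventually has constant sign. So the limit $\phi(c)=\lim_{t\to\infty}g(ct)/g(t)$ exists in $[0,1]$.

The function $\phi$ is nonincreasing and satisfies $\phi(cc')=\phi(c)\phi(c')$. Hence either $\phi=0$ on $(1,\infty)$, or $\phi(c)=c^{-a}$ for some $a\ge0$. In the second case, taking reciprocals extends the limit to $c<1$.

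Since $g(2^k)^{1/k}\to\phi(2)$, the kernel is heavy-tailed exactly when $\phi(2)>0$. Integrating the bound on $g'$ shows that $g$ decays at least polynomially, so $\phi(2)<1$ and $a>0$. Finally, $g(2t)/g(t)$ is continuous and positive on $[0,\infty)$, so its infimum is positive whenever its limit is. ∎

## B Parametric minimum cuts

Signs of linear forms and minimum cuts are unchanged when $w$ is multiplied by a positive number. Suppose $Q$ has been measured, and $w,w^*$ are vectors in the cell, scaled so that $w(e)=w^*(e)=1$. Then $Q(w)$ and $Q(w^*)$ compare in the same way with every multiple of $1/(2n^2)$ in $[-n^2\Lambda,n^2\Lambda]$. Consequently,
$$Q(w)\le n^2\Lambda\ \text{ and }\ Q(w^*)\ge-n^2\Lambda\quad\Longrightarrow\quad|Q(w)-Q(w^*)|\le\frac1{2n^2}.\tag{2}$$

Step 1 of Algorithm 1 compares each ratio $w(f)/w(e)$ with $n^{-2}$, $1$, $2K$ and $\Lambda$. So the order of the pair weights, and all clusters used below, are the same throughout the cell. Arcs are never changed, and they stay valid as the cell shrinks. The intersection of a minimum cut with any set $D$ is therefore closed in $D$.

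**Lemma 14.** When a pair $e=\{u,v\}$ is reached in step 2(b), one of the arcs $u\to v$ and $v\to u$ is valid. Given any vector $w^*$ in the cell, a valid arc can be found with $O(n)$ minimum $s$-$t$ cut computations.

*Proof.* Scale $w^*$ so that $w^*(e)=1$, and write $C=C(e)$. Then $|C|\le2^k$. The set $C$ is a union of $2K$-clusters, and each of these is a union of blocks of $e$. Let $H$ be a largest $2K$-cluster in $C$. Call the blocks of $e$ in $C\setminus H$ the *small* blocks.

*The set $H$ is ordered.* A pair $f$ in $H$ has $w^*(f)\ge2$ by $K$-transitivity. So $f$ is heavier than $e$, and $C(f)\subseteq C$. It has therefore received an arc already.

*Each small block was measured in step 2(a).* A small block $D$ lies in a $2K$-cluster $H'\ne H$, and $|H'|\le|C|/2\le2^{k-1}$. A pair $f$ in $D$ has $w^*(f)\ge\Lambda/K=2Kn^2$, so $C(f)\subseteq H'$. Thus $D$ was ordered before iteration $k$.

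For $X$ closed in $H$, define
$$\mathcal F_X=\{T\subseteq C\mid T\cap H=X,\ \text{and } T\cap D\text{ is closed in }D\text{ for every small block }D\}.$$
Call $T\in\mathcal F_X$ *good* if $E^C_{w^*}(T)<\min_{\mathcal F_X}E^C_{w^*}+1$.

*Claim 1: no two good sets separate $u$ and $v$ in opposite directions.*

Let $T\in\mathcal F_X$ and $T'\in\mathcal F_Y$ be good. Since $H$ is ordered, we may assume $X\subseteq Y$. Then $T\cap T'\in\mathcal F_X$ and $T\cup T'\in\mathcal F_Y$. Goodness makes the left side of (1), taken with $D=C$ and weights $w^*$, less than 2. Hence $w^*(T\setminus T',T'\setminus T)<1=w^*(e)$, and $e$ cannot join these two sets.

*Claim 2: if $S$ is a minimum cut of any $w$ in the cell, then $S\cap C$ is good.*

Scale $w$ so that $w(e)=1$. With $X=S\cap H$ we have $S\cap C\in\mathcal F_X$. Let $T$ minimize $E^C_{w^*}$ over $\mathcal F_X$, and consider the linear form $\Delta=E^C(S\cap C)-E^C(T)$.

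Replacing $S\cap C$ by $T$ does not improve $S$. Every pair leaving $C$ has weight below $n^{-2}$, and there are at most $n^2/4$ of them. So
$$\Delta(w)\le w(C,U\setminus C)\le1/4.$$

Since $S$ and $T$ agree on $H$, we can write
$$\Delta=\sum_{D\text{ small}}Q_D+\sum_f\varepsilon_f\,w(f),\qquad Q_D=E^D(S\cap D)-E^D(T\cap D).$$
Here $f$ ranges over pairs joining different blocks of $e$ in $C$, and $\varepsilon_f\in\{-1,0,1\}$. There are at most $n+\binom n2\le n^2$ terms, and each form $Q_D$ and $w(f)$ has been measured. We check the hypothesis of (2) for each.

- A pair $f$ joining different blocks has weight in $(0,\Lambda)$ under both vectors.
- Replacing $S\cap D$ by $T\cap D$ does not improve $S$ under $w$. So $Q_D(w)\le w(D,U\setminus D)\le n^2\Lambda$.
- Replacing $T\cap D$ by $S\cap D$ keeps $T$ in $\mathcal F_X$ and does not improve it under $w^*$. So $Q_D(w^*)\ge-w^*(D,C\setminus D)\ge-n^2\Lambda$.

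Summing (2) over the terms gives $\Delta(w^*)\le\Delta(w)+1/2<1$. This proves Claim 2.

If no good set contains $u$ and omits $v$, then $u\to v$ is valid by Claim 2. Otherwise Claim 1 shows that no good set contains $v$ and omits $u$, and $v\to u$ is valid.

To decide between the cases, go through the at most $n+1$ closed sets $X$. For each, minimize $E^C_{w^*}$ over $\mathcal F_X$ with and without the constraints $u\in T$ and $v\notin T$. These are minimum $s$-$t$ cut problems, in which fixed labels and arcs within small blocks are directed edges of infinite capacity. ∎

*Proof of Theorem 5.* By Lemma 14, after iteration $k$ every pair with $|C(e)|\le2^k$ has a valid arc. So $U$ is ordered after step 2. Every minimum cut is closed in $U$, and step 3 identifies exactly which closed sets are minimum cuts.

Measuring one form takes $O(K^2n^8)$ questions, with coefficients of magnitude $O(K^2n^6)$. Any two clusters are nested or disjoint, so there are at most $2n$ distinct blocks. Each round therefore measures or compares $O(n^3)$ forms.

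Given a vector in the cell, we find the clusters by graph search, and the closed sets from the strongly connected components of the arcs. The cuts in Lemma 14 can be computed by shortest augmenting paths. This takes polynomially many additions, subtractions and comparisons. ∎

## C Lower bounds

Write $\lambda=1/\sigma$, and encode the labels $1,0$ as signs $\xi(v)=+1,-1$. A minimum cut maximizes $\sum_{\{u,v\}}w(u,v)\xi(u)\xi(v)$. The *pull* of a set $A$ on a node $u$ is $\sum_{v\in A}w(u,v)\xi(v)$. When an instance has a unique minimum cut, its *charge* is the sum of the signs of all its nodes.

### C.1 Controlling the pull on one node

We give a node four labeled *satellites*: two with label 1 at distances $r_1',r_2'$, and two with label 0 at distances $r_1,r_2$. Their pull is
$$\Phi(\lambda)=\sum_{i=1}^2\big(g(\lambda r_i')-g(\lambda r_i)\big).$$

**Lemma 15.** For every smooth kernel there are $\alpha_0>0$, $r_0<R$ and a nondecreasing function $\omega$ with $\omega(y)\to0$ as $y\to0$, such that the following holds. Whenever $|\alpha|+|\beta|\le\alpha_0$, there are radii $r_1\neq r_2$ and $r_1'\ne r_2'$ in $(0,r_0)$ with
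$$|\Phi(1+y)-\alpha-\beta y|\le(|\alpha|+|\beta|)\,|y|\,\omega(|y|)\qquad\text{for }|y|\le\alpha_0.$$

We call these satellites *of type $(\alpha,\beta)$*. We place the two labels on opposite sides of the node, so the four points are distinct.

*Proof.* Let $\psi(r)=g'(r)+rg''(r)$. We first show that the vectors $(g'(r),\psi(r))$ for $0<r<R$ span $\mathbb R^2$. Otherwise $c_1g'+c_2rg''=0$ for some $(c_1,c_2)\ne0$. Since $g$ is not constant on $(0,R)$, this forces $g'(r)=Cr^b$ there, with $C\ne0$. If $R<\infty$, this contradicts the continuity of $g'$ at $R$. If $R=\infty$, it contradicts the boundedness of $g$, since no power is integrable on $(0,\infty)$.

Fix $r_1,r_2$ at which these vectors are independent. They are the columns of the Jacobian of the $C^1$ map $(r_1',r_2')\mapsto(\Phi(1),\Phi'(1))$ at $(r_1,r_2)$, where the map vanishes. By the inverse function theorem, every small $(\alpha,\beta)$ is attained with $|r_i'-r_i|=O(|\alpha|+|\beta|)$.

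Now $\Phi'(\lambda)=\sum_i\int_{r_i}^{r_i'}\psi(\lambda r)\,dr$. Uniform continuity of $\psi$ near $r_1$ and $r_2$ gives $|\Phi'(1+y)-\beta|\le(|\alpha|+|\beta|)\,\omega(|y|)$ for a suitable $\omega$. Integrating proves the lemma. ∎

### C.2 Heavy tails

Let $a$ be as in Lemma 2. Since $g$ is monotone,
$$g(cM+O(1))/g(M)\to c^{-a}\qquad\text{as }M\to\infty,\text{ for each }c>0.\tag{3}$$
Fix $k\ge1$ and $B=2^k$. For a digit string $i=(i_1,\dots,i_k)\in\{0,\dots,B-1\}^k$, put
$$s_i=\sum_{m=1}^ki_mB^{-m}+\tfrac12B^{-k}\in(0,1),\qquad\lambda_i=1+\eta s_i.$$

**Lemma 16.** There is $\eta\in(0,\frac12)$ with the following property. For each $1\le\ell\le k$ and each nonempty $J\subseteq\{1,\dots,B-1\}$, there is an instance $I_{\ell,J}$ on the real line with at most $5B\cdot3^{\ell-1}$ points. At every $\lambda_i$ it has a unique minimum cut, with charge $\sum_{j\in J}\operatorname{sign}(i_\ell-j+\frac12)$.

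*Proof.* We use induction on $\ell$. The choice of $\eta$ below depends only on $g$ and $k$, so one value serves at every level. For $m<\ell$, write $I_m=I_{m,\{1,\dots,B-1\}}$. Its charge is $q_m=2i_m-(B-1)$. Let $\bar I_m$ be $I_m$ with its given labels exchanged, so that its charge is $-q_m$.

*Construction.* Let $M$ be large. For each $m<\ell$, place a copy of $I_m$ translated by $-\eta B^{-m}M$, and a copy of $\bar I_m$ translated by $+\eta B^{-m}M$. For each $j\in J$, place an unlabeled node $z_j$ at $jM$. Define
$$\Gamma_j=\sum_{j'\in J,\ j'<j}(j-j')^{-a}-\sum_{j'\in J,\ j'>j}(j'-j)^{-a},\qquad\kappa_j=4aj^{-a-1},\qquad c_\ell=\frac{B-1}2\sum_{m<\ell}B^{-m}.$$
Give $z_j$ satellites of type $g(M)\cdot(\alpha_j,\beta_j)$, where
$$\alpha_j=-\Gamma_j-\kappa_j\eta\,(c_\ell+jB^{-\ell}),\qquad\beta_j=a\Gamma_j+\kappa_j.$$
These exist for large $M$. The number of points is at most $2\sum_{m<\ell}5B\cdot3^{m-1}+5B=5B\cdot3^{\ell-1}$.

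*The copies keep their cuts.* As $M\to\infty$, the total weight leaving each copy tends to 0. Each copy has a unique minimum cut at each of the finitely many $\lambda_i$. So for large $M$, every minimum cut of the whole instance restricts to that cut on each copy.

*The new nodes.* Let $h_j$ be the pull on $z_j$ of all copies and satellites, and let $w_{jj'}=w(z_j,z_{j'})$. The labels $y_j\in\{0,1\}$ of the new nodes minimize
$$\sum_{j<j'}w_{jj'}|y_j-y_{j'}|-\sum_jh_jy_j=2\sum_{j<j'}w_{jj'}(y_{j'}-y_j)_+-\sum_j\tilde h_jy_j,\tag{4}$$
where $\tilde h_j=h_j+\sum_{j'<j}w_{jj'}-\sum_{j'>j}w_{jj'}$.

We compute $\tilde h_j/g(M)$ at $\lambda_i$ using (3), omitting terms that vanish as $M\to\infty$.

- The satellites of $z_j$ contribute $\alpha_j+\beta_j\eta s_i+O(\eta\,\omega(\eta))$, by Lemma 15.
- The satellites of any other $z_{j'}$ contribute 0, since there are two of each label.
- The other new nodes contribute $\lambda_i^{-a}\Gamma_j=\Gamma_j-a\Gamma_j\eta s_i+O(\eta^2)$.
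- The copies contribute
$$\lambda_i^{-a}\sum_{m<\ell}q_m\left[(j+\eta B^{-m})^{-a}-(j-\eta B^{-m})^{-a}\right]=-\kappa_j\eta\Big(\sum_{m<\ell}i_mB^{-m}-c_\ell\Big)+O(\eta^2).$$

The constants in these error terms depend only on $g$ and $k$, and not on the geometry of the copies. Adding the contributions gives
$$\frac{\tilde h_j}{g(M)}=\kappa_j\eta\Big(s_i-\sum_{m<\ell}i_mB^{-m}-jB^{-\ell}\Big)+O\big(\eta^2+\eta\,\omega(\eta)\big)+o_{M\to\infty}(1).$$
The expression multiplying $\kappa_j\eta$ is at least $\frac12B^{-k}$ if $j\le i_\ell$, and at most $-\frac12B^{-k}$ if $j>i_\ell$.

Choose $\eta$ small in terms of $g$ and $k$, and then $M$ large. Then $\tilde h_j>0$ for $j\le i_\ell$, and $\tilde h_j<0$ for $j>i_\ell$. The labeling $y_j=\mathbb I[j\le i_\ell]$ makes the first sum on the right of (4) vanish, and uniquely maximizes the second. It is therefore the unique minimizer. The charges of the copies cancel, as do the signs of the satellites, so the total charge is as claimed. ∎

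*Proof of Theorem 9.* Let $k$ be the largest integer with $2\cdot12^k\le n/8$, so that $k=\Theta(\log n)$. We build one instance for each of the $k^2$ binary digits of the string $i$.

Fix $1\le\ell\le k$ and $0\le b<k$. Take copies of $I_{\ell,\{t2^b\}}$ for $t=1,\dots,2^{k-b}-1$, exchanging the given labels when $t$ is even. Place them far enough apart that each keeps its minimum cut at every $\lambda_i$. The number of copies is odd. So the total charge is $+1$ if $\lfloor i_\ell/2^b\rfloor$ is odd, and $-1$ otherwise. This uses at most $5B^2\cdot3^{k-1}\le n/8$ points.

Make all remaining points unlabeled, and put them at fixed distinct positions in a unit interval at distance $M'$ from the copies. The weights among these points are at least $g(2)>0$, while their total weight to the copies tends to 0 as $M'\to\infty$. For large $M'$, the copies therefore keep their cuts, and the new points all receive the same label.

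By (3), the pull of the copies on each new point is $g(M')\lambda_i^{-a}$ times the total charge, up to $o(g(M'))$. So the common label is bit $b$ of $i_\ell$. The new points make up at least $7/8$ of the unlabeled nodes. As $i$ varies, the $k^2$ bits take all possible values, so the instances are strongly shattered. ∎

### C.3 Light tails

*Proof of Theorem 10.* Let $N=\lfloor n/80\rfloor$. Instance $t\in\{1,\dots,N\}$ has unlabeled nodes $x_1,y_1,\dots,x_N,y_N$ and a set $W$ of $14N$ further unlabeled nodes. With four satellites for each unlabeled node, it has $80N\le n$ points.

*An objective that extracts bits.* For small $\zeta>0$, define
$$F_s(\xi)=\sum_{\ell=1}^N\zeta^\ell\Big[\xi(x_\ell)\Big(s+\sum_{m<\ell}2^{-m}\xi(y_m)\Big)+\xi(y_\ell)\Big(-s+\sum_{m<\ell}2^{-m}\xi(x_m)\Big)\Big]+\zeta^{N+1}\xi(x_t)\sum_{v\in W}\xi(v).$$
For $\chi\in\{\pm1\}^N$, put $s_\chi=\sum_\ell\chi_\ell2^{-\ell}$. When $\zeta$ is small enough, maximizing any $F_{s_\chi}$ amounts to maximizing the coefficients of $\zeta,\zeta^2,\dots$ in turn.

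Suppose $\xi(x_m)=\chi_m=-\xi(y_m)$ for all $m<\ell$. Then the coefficient of $\zeta^\ell$ is
$$\big(\xi(x_\ell)-\xi(y_\ell)\big)\sum_{m\ge\ell}\chi_m2^{-m},$$
and the last sum is nonzero with sign $\chi_\ell$. By induction the maximizer is unique. It has $\xi(x_\ell)=\chi_\ell=-\xi(y_\ell)$ for all $\ell$, and $\xi=\chi_t$ on $W$.

Write $F_s=\sum_{\{u,v\}}A_{uv}\xi(u)\xi(v)+s\sum_u\mu_u\xi(u)$, with $0\le A_{uv}\le1$ and $|\mu_u|\le1$. Replace each zero $A_{uv}$ by a positive number small enough to preserve these finitely many unique maximizers.

*Realizing the objective.* A regular simplex with unit edges has altitudes above $1/\sqrt2$ and a positive definite Gram matrix. By continuity there is $\delta>0$ such that any distances in $[1,1+\delta]$ among $16N$ points are realized by a simplex in $\mathbb R^{16N-1}$ with altitudes at least $1/2$.

Let $M\uparrow R$, with $M>r_0$. By Lemma 2(ii), $g((1+\delta)M)/g(M)\to0$. The intermediate value theorem then gives distances
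$$d(u,v)\in[M,(1+\delta)M]\qquad\text{with}\qquad g(d(u,v))=A_{uv}\,g(M).$$
Place the unlabeled nodes at the vertices of the corresponding simplex, and add one more dimension.

Rotating a vertex $u$ about the affine hull of the other vertices traces a circle through $u$ of diameter at least $M$. On this circle we place satellites of $u$ of type $(0,\alpha_0\mu_u)$. All four lie at distance exactly $d(u,v)$ from each other vertex $v$, so their pull on $v$ is zero.

Set $\lambda_\chi=1+g(M)s_\chi/\alpha_0$, and note that $g(M)\to0$. By Lemma 15, the pull of the satellites of $u$ on $u$ is $g(M)(\mu_us_\chi+o(1))$. Smoothness gives $rg'(r)\to0$ as $r\to R$. So the mean value theorem gives
$$g(\lambda_\chi d(u,v))=g(M)\big(A_{uv}+o(1)\big).$$

Up to an additive constant, the minimum cut at $\lambda_\chi$ therefore maximizes $g(M)(F_{s_\chi}+o(1))$. Choose one $M$ close enough to $R$ for all $t$ and $\chi$. Then at $\lambda_\chi$, instance $t$ has a unique minimum cut, and it gives sign $\chi_t$ to all of $W$. Since $W$ contains $7/8$ of the unlabeled nodes, the $N$ instances are strongly shattered. ∎
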